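# Polynomial ODEs without Error

Claude

*Autonomous unpublished manuscript*

### Exact Time-One Maps on the Integer Lattice

## Abstract

Must a polynomial differential equation make an error when it computes a discrete function? Bournez recently characterized primitive recursion by polynomial ODEs started from raw integer inputs. His model allows an output error below $1/2$, an observation time that depends on the input, and arbitrary final values in the auxiliary coordinates.

We remove all three allowances at once. A map $f:\mathbb Z^d\to\mathbb Z^d$ is computable and injective if and only if some polynomial vector field with rational coefficients carries $(x,0,\dots,0)$ exactly to $(f(x),0,\dots,0)$ in time exactly $1$, for every $x\in\mathbb Z^d$. Requiring a primitive recursive bound on the trajectory gives the primitive recursive injections, and the same holds for each Grzegorczyk class $\mathcal E^n$ with $n\ge3$. Non-injective functions are covered by keeping the input.

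Discrete time admits no such improvement. No rational polynomial map outputs $(\lfloor\sqrt x\rfloor,\lfloor\sqrt[3]x\rfloor)$ exactly from raw inputs, even with arbitrary observation times and a step-size parameter. We also obtain an exact phase selector in continuous time, and one rational polynomial vector field for which point-to-point reachability between integer points is undecidable.

## 1 Introduction

In [2], Bournez divides dynamical models of computation into two kinds. A *hard* model, such as an integer threshold-affine map, moves from one lattice point to another. A *smooth* model, such as a polynomial ODE, leaves the lattice, and its answer is recovered by rounding. An ODE in his sense starts at $(x,0,\dots,0)$, obeys a primitive recursive safety bound, and holds its output within $1/2$ of $f(x)$ during a window $[\tau(x),\tau(x)+1]$.

The error looks unavoidable. An analytic trajectory cannot pause, so the successive phases of a computation always leak into one another. The usual cure is to contract towards the integers, but a flow cannot finish a contraction in finite time. Rational coefficients add a further obstacle, because $\sin 2\pi t$ is then unavailable as a clock.

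We show that, sampled at integer times, polynomial ODEs are nevertheless a hard model.

**Main results.** Let $\mathcal K$ be a Grzegorczyk class $\mathcal E^n$ with $n\ge3$, the class of primitive recursive functions, or the class of total computable functions.

**Theorem 1 (Main theorem; see Theorem 7).** *For $f:\mathbb Z^d\to\mathbb Z^d$, the following are equivalent:*

1. *$f$ is injective and belongs to $\mathcal K$;*
2. *some polynomial vector field with rational coefficients has a time-one map sending $(x,0,\dots,0)$ to $(f(x),0,\dots,0)$ for every $x\in\mathbb Z^d$, along trajectories bounded by a function of $x$ in $\mathcal K$.*

*When $\mathcal K$ is the class of computable functions, the bound can be omitted.*

Uniqueness of solutions forces injectivity. An arbitrary $g\in\mathcal K$ is handled through the permutation $(x,y)\mapsto(x,y+g(x))$.

**What the characterization shows.** The state at time $1$ is again a raw input. Hence the state at time $n$ is $(f^{[n]}(x),0,\dots,0)$, where $f^{[n]}$ is the $n$-th iterate. Iteration of $f$ is thus the semigroup law of the flow. The observation time carries no information, and the safety bound alone determines the class. This gives one answer, from level $3$ upwards, to the question in the conclusion of [2] of recovering the Grzegorczyk hierarchy by restricting a dynamical resource.

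The theorem also sharpens the comparison between discrete and continuous time. Section 2 of [2] contrasts the failure of *exact* phase selection for polynomial maps with *robust* phase selection by ODEs. We hold both models to the exact standard. ODEs meet it for every computable function (Corollary 14), whereas polynomial maps fail on an explicit function with two outputs (Theorem 3).

**Related work.** Robust simulations of Turing machines by polynomial ODEs go back to Graça, Campagnolo and Buescu [9]. They were refined to polynomial time in [5], and recently to a single field that works for the flow and for all its Euler schemes of step at most one [3]. These simulations are approximate.

Exact simulations are known with non-analytic ingredients. Examples are Moore's smooth flows [12] and the extension of Shannon's analog computer by a gate $\max(x,0)^k$, due to Campagnolo, Moore and Costa [7]. The latter paper also shows that the unextended model is not closed under iteration for real arguments, which is consistent with our result on the lattice.

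We use the generable functions of [4], restricted to rational data, and Mazzanti's basis for the elementary functions [11]. Our approximation result (Proposition 12) is in the spirit of Whitney's theorem [17]. Its closest relative is the universal ODE of Bournez and Pouly [6], which approximates any continuous function of one variable by a fixed equation with real initial values. We allow the equation to vary, but need rational initial values, several variables and control of derivatives. The idea of erasing auxiliary data by undoing a computation is Bennett's [1]. Our proofs do not use the theorems of [2].

## 2 The asymmetry between exact discrete and exact continuous dynamics

**An obstruction for polynomial maps.** With one output and a free observation time, a counter computes any $f:\mathbb N\to\mathbb N$ exactly: one reads it at time $f(x)$. With two outputs this fails for a $p$-adic reason. The next lemma is the standard cycle-lifting argument; see [15], and [16] for recent results on the dimension of $p$-adic orbits.

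**Lemma 2.** *Let $p$ be a prime that divides no denominator in the rational polynomial map $P:\mathbb R^M\to\mathbb R^M$ or in the point $z_0\in\mathbb Q^M$. Then the orbit of $z_0$ takes $O(p^k)$ values modulo $p^k$, as $k\to\infty$.*

*Proof.* Some point $z$ of the orbit is fixed modulo $p$ by an iterate $Q$ of $P$. After replacing $Q$ by one of its iterates, we may assume that the Jacobian $A=DQ(z)\bmod p$ satisfies $A^2=A$.

We show by induction that, for some $j_k\le p^{k-1}$, the point $y=Q^{[j_k]}(z)$ is fixed modulo $p^k$ by $Q_k=Q^{[p^{k-1}]}$. Take $j_1=0$. Given $y$, Taylor's formula yields a vector $b$ with
$$Q_k(y+p^ku)\equiv y+p^k(b+Au)\pmod{p^{k+1}}.$$
The $j$-th iterate of $0$ under $u\mapsto b+Au$ is $b+(j-1)Ab$ for $j\ge1$. Hence $Q_k(y)$ is fixed modulo $p^{k+1}$ by $Q_k^{[p]}$, and we take $j_{k+1}=j_k+p^{k-1}$.

So the $Q$-orbit of $z$ has at most $2p^{k-1}$ residues modulo $p^k$, and the lemma follows. ∎

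**Theorem 3 (No exact polynomial iteration).** *Let $f(x)=(\lfloor\sqrt x\rfloor,\lfloor\sqrt[3]x\rfloor)$. There is no rational polynomial map $P$, with a projection $\pi$ onto two coordinates, such that for every $x\in\mathbb N$ and all sufficiently large integers $s$ (depending on $x$),*
$$\pi\bigl(P^{[n]}(x,2^{-s},0,\dots,0)\bigr)=f(x)\quad\text{for some }n.$$
*The same holds without the coordinate $2^{-s}$.*

*Proof.* Suppose $P$ exists. Fix an odd prime $p$ dividing none of its denominators, and let $k\ge1$.

On the multiples of $p^k$, the function $f$ takes every value modulo $p^k$. Indeed, for large $v$, the interval $[v^3,(v+1)^3)$ contains $p^k$ consecutive blocks $[u^2,(u+1)^2)$, each longer than $p^k$.

For such a multiple $x$, take a large $s$ with $2^s\equiv1\pmod{p^k}$. The initial state is then congruent to $(0,1,0,\dots,0)$. So the orbit of that one point has at least $p^{2k}$ residues modulo $p^k$. For large $k$ this contradicts Lemma 2. For the last assertion, add a dummy coordinate. ∎

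**A rational clock of period one.** In continuous time, the constant $2\pi$ can be cancelled exactly by the mean value property of holomorphic functions.

**Proposition 4 (Clock).** *There is an odd analytic function $\Omega:\mathbb R\to\mathbb R$ with $\Omega'>0$, $\Omega'(0)=1$ and $\Omega(t+1)=\Omega(t)+2\pi$, such that $C=\cos\Omega$, $S=\sin\Omega$ and $\Omega'$ are coordinates of a $1$-periodic solution $Z(t)\in\mathbb R^7$ of a polynomial ODE with integer coefficients and integer initial values.*

*Proof.* The function
$$v(\zeta)=\zeta+8\arctan(1-\zeta)$$
is holomorphic near the closed unit disc, with $v(0)=2\pi$ and $v(1)=1$. On that disc, $w=1-\zeta$ has $\operatorname{Re}w\ge0$, and
$$\operatorname{Re}\arctan w=\tfrac12\arg\bigl(1-|w|^2+2i\operatorname{Re}w\bigr)\ge0.$$
If $\operatorname{Re}\zeta>0$, this gives $\operatorname{Re}v>0$. Otherwise $|w|\ge1$, so the argument is at least $\pi/2$ and $\operatorname{Re}v\ge2\pi-1$.

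Thus $G=1/v$ is holomorphic with positive real part. Put
$$\tau(\theta)=\int_0^\theta\operatorname{Re}G(e^{i\alpha})\,d\alpha .$$
The integrand is positive and even, and $\tau(2\pi)=2\pi G(0)=1$. Let $\Omega=\tau^{-1}$.

Along $\zeta=e^{i\Omega(t)}$, set $q=1/(1+(1-\zeta)^2)$ and $\omega=\Omega'=1/\operatorname{Re}G$. Then
$$\zeta'=i\omega\zeta,\qquad q'=2q^2(1-\zeta)\zeta',\qquad G'=-G^2(1-8q)\zeta',\qquad \omega'=-\omega^2\operatorname{Re}G',$$
and $\zeta=q=G=\omega=1$ at $t=0$. Take real and imaginary parts. ∎

From here on $\tau=\Omega^{-1}$. Since $\Omega(1/2)=\pi$ and $\Omega'$ is bounded below, there is $c>0$ with
$$1-C(u)\ge c\operatorname{dist}(u,\mathbb Z)^2,\qquad 1+C(u)\ge c\operatorname{dist}(u,\tfrac12+\mathbb Z)^2. \tag{1}$$

## 3 Formal framework and the main equivalence

**Notation.** Functions on integers and rationals belong to $\mathcal K$ through the usual codings. We write $\mathcal E=\mathcal E^3$ for the elementary functions. We use three standard facts [14]:

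- $\mathcal K$ contains $\mathcal E$;
- $\mathcal K$ is closed under composition, bounded sums and bounded search;
- each function in $\mathcal K$ is computed by a Turing machine whose running time is in $\mathcal K$.

The norm $\|\cdot\|$ is Euclidean. A function $u$ is *$\mathcal K$-bounded* if $\|u(w)\|\le B(\lceil\|w\|\rceil)$ for some nondecreasing $B\in\mathcal K$. We abbreviate this bound to $B(w)$.

**Definition 5 (Exact representation).** A rational polynomial vector field $F$ on $\mathbb R^M$ *represents $f:\mathbb Z^d\to\mathbb Z^d$ exactly* if, for each $x\in\mathbb Z^d$, the solution of
$$X_x'=F(X_x),\qquad X_x(0)=(x,0,\dots,0)$$
exists on $[0,1]$ and satisfies $X_x(1)=(f(x),0,\dots,0)$. The representation is *$\mathcal K$-safe* if $x\mapsto\max_{[0,1]}\|X_x\|$ is $\mathcal K$-bounded.

**Definition 6 (Generable functions and tables).** A *system* is an analytic map $Y:\mathbb R^k\to\mathbb R^m$ with $Y(0)\in\mathbb Q^m$ and $\partial_iY=P_i(Y)$, where the $P_i$ are rational polynomial maps. A function is *$\mathcal K$-generable* if it is a coordinate of a $\mathcal K$-bounded system. A *$\mathcal K$-table* of $f:\mathbb Z^k\to\mathbb Q$ is a $\mathcal K$-generable function equal to $f$ on $\mathbb Z^k$.

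**Theorem 7 (Main equivalence).** *A map $f:\mathbb Z^d\to\mathbb Z^d$ has a $\mathcal K$-safe exact representation if and only if it is injective and belongs to $\mathcal K$. Every exactly represented map is computable and injective. Moreover, the $\mathcal K$-safe representation can be chosen so that:*

- *(a) for $0\le t\le1$, the first $d$ coordinates of $X_x(t)$ are within $1/8$, in sup norm, of the segment from $x$ to $f(x)$;*
- *(b) for $0<t<1$, the other coordinates are not all zero.*

**Proof architecture.** Section 4 builds tables for the elementary functions. Section 5 turns tables into $C^1$ approximations of smooth functions. Section 6 uses these approximations to build tables for all of $\mathcal K$.

Section 7 describes the desired trajectories by smooth equations and replaces them by nearby generable equations, without changing them at times $0$ and $1$. The vector field conserves the new equations, and this makes the endpoints exact. Section 8 proves the converse.

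We need the usual closure properties [4], with attention to rationality at the origin.

**Lemma 8 (Closure).** *The $\mathcal K$-generable functions contain the rational polynomials and are closed under:*

1. *sums, products and partial derivatives;*
2. *composition $g(u_1,\dots,u_l)$, provided every $u_i(0)=0$;*
3. *$u\mapsto1/u$, provided $1/u$ is everywhere defined and $\mathcal K$-bounded;*
4. *$u\mapsto\sqrt u$, provided $u>0$, $1/u$ is $\mathcal K$-bounded, and $u(0)$ is the square of a rational;*
5. *in one variable, $u\mapsto\int_0u$;*
6. *inversion of a bijection $u$ of $\mathbb R$ with $u(0)=0$ and $u'>0$, provided $u^{-1}$ and $1/u'$ are $\mathcal K$-bounded.*

*Proof.* Concatenate the given systems and append the new function. For item 2, append $Y\circ(u_1,\dots,u_l)$, where $Y$ is a system for $g$. For item 4, also append $1/\sqrt u$. For item 6, use $Y\circ u^{-1}$, where $Y$ is a system for $1/u'$. The chain rule gives polynomial equations, and the hypotheses give rational initial values and the bounds. ∎

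In particular, each derivative of a $\mathcal K$-generable function is $\mathcal K$-bounded. The functions $\exp$, $\arctan$, $\log(1+u^2)$, $C$ and $S$ are $\mathcal E$-generable. So is $\tau$, since $(\zeta,q,G)$ is also a system in the variable $\theta$. We omit the prefix $\mathcal K$ when it is clear.

## 4 From approximate values to exact tables

For $w\in\mathbb R^k$, put $\lambda(w)=\sum_i(1-C(w_i))$. This nonnegative generable function vanishes exactly on $\mathbb Z^k$.

**Lemma 9 (Division).** *Let $N\ge0$ be generable, with $N(n)\ge1/B(n)$ on $\mathbb Z^k$ for some $B\in\mathcal K$. Then $1/(N+\lambda)$ is generable.*

*Proof.* The gradient of $N$ is $\mathcal K$-bounded. So, for some $B_1\in\mathcal K$, we have $N\ge1/(2B(n))$ within distance $1/B_1(n)$ of each lattice point $n$. Outside these balls, (1) bounds $\lambda$ below by the reciprocal of a function in $\mathcal K$. Apply Lemma 8(3). ∎

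Wherever $1+s+C(u)>0$, define
$$r(u,s)=u-\tau\Bigl(2\arctan\frac{S(u)}{1+s+C(u)}\Bigr).$$
If $n\in\mathbb Z$ and $|u-n|<1/2$, the half-angle formula gives
$$r(u,0)=u-\tau(\Omega(u-n))=n. \tag{2}$$
The function $r(\cdot,0)$ is discontinuous, but $r(\cdot,s)$ is analytic for $s>0$. We therefore let $s$ vanish only on the lattice.

**Lemma 10 (Exact rounding).** *Let $u$ be generable, with $u(0)=0$ and $\operatorname{dist}(u(n),\frac12+\mathbb Z)\ge1/B(n)$ on $\mathbb Z^k$ for some $B\in\mathcal K$. Then the function sending $n$ to the integer nearest to $u(n)$ has a table.*

*Proof.* By (1), Lemma 9 applies to $N=1+C(u)$. Hence $r(u(w),\lambda(w))$ is generable. On the lattice it has the required values, by (2). ∎

**Proposition 11.** *Functions with $\mathcal K$-tables are closed under substitution of integer-valued functions with $\mathcal K$-tables, and under division by positive integer-valued ones. Every elementary $f:\mathbb Z^k\to\mathbb Q$ has an $\mathcal E$-table.*

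*Proof.* Rounding $x/\sqrt{1+x^2}$ gives a table of $\operatorname{sgn}x$. Polynomial combinations then give tables of $|x|$, of $\max(|x|,1)$, and of
$$1-\prod_i\bigl(1-(\operatorname{sgn}x_i)^2\bigr).$$
Call the last table $\nu$. It is $0$ at the origin and $1$ at every other lattice point.

Let $g$ be a table of $f$, and let $u$ be a tuple of tables that are integer-valued on the lattice. A table of $f\circ u$ is
$$g(\nu u)+(1-\nu)\bigl(f(u(0))-g(0)\bigr).$$
If $a$ and $b$ are tables with $b\ge1$ on the lattice, then $ab/(b^2+\lambda)$ is a table of the quotient, by Lemma 9.

We now treat the elementary functions. Truncated subtraction is $(x-y+|x-y|)/2$. A table of $2^{|x|}$ is $\exp\bigl(a\log(1+\nu^2)\bigr)$, where $a$ is the table of $|x|$.

For integer division, let $b$ be the table of $\max(|y|,1)$, and consider
$$\nu(x,y)\Bigl(\frac{xb+1/4}{b^2+\lambda(x,y)}-\frac12\Bigr).$$
At lattice points its nearest integer is $\lfloor x/b\rfloor$, and its distance from $\frac12+\mathbb Z$ is at least $1/(4b^2)$. So Lemma 10 applies.

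Mazzanti [11] proved that every elementary function on $\mathbb N^k$ is a composition of constants, projections, $x+y$, $xy$, truncated subtraction, $\lfloor x/y\rfloor$ and $2^x$. Splitting arguments and values into positive and negative parts covers maps $\mathbb Z^k\to\mathbb Z$. Quotients cover rational values. ∎

## 5 From tables to $C^1$ approximation

Call $H\in C^2(\mathbb R^k)$ *$\mathcal K$-effective* if its derivatives of order at most $2$ are $\mathcal K$-bounded, and some function in $\mathcal K$ maps each $(q,j)\in\mathbb Q^k\times\mathbb N_{\ge1}$ to a rational within $1/j$ of $H(q)$.

**Proposition 12 (Approximation).** *Assume that every function $\mathbb Z^l\to\mathbb Q$ in $\mathcal K$ has a $\mathcal K$-table, for every $l$. Let $H$ be $\mathcal K$-effective and zero on the unit ball, and let $B\in\mathcal K$ be positive. Then some $\mathcal K$-generable $h$ satisfies*
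$$|h(w)-H(w)|+\|\nabla h(w)-\nabla H(w)\|\le1/B(w)\qquad(w\in\mathbb R^k).$$

The assumption holds for $\mathcal E$ by Proposition 11. Section 6 proves it for every $\mathcal K$.

*Proof.* Write $u_+=\max(u,0)$, and put
$$\vartheta(u)=\frac16\sum_{j=0}^3(-1)^j\binom3j(u-j)_+^3,\qquad \varphi(u)=\vartheta(u+2)-\vartheta(u+1).$$
The function $\vartheta$ is $C^2$ and nondecreasing. It equals $0$ for $u\le0$ and $1$ for $u\ge3$. The function $\varphi$ is the cubic B-spline. It is nonnegative, is supported in $[-2,2]$, has integral $1$, and satisfies
$$\sum_n\varphi(u-n)=1,\qquad\sum_nn\,\varphi(u-n)=u .$$
For vectors, put $\varphi(v)=\prod_i\varphi(v_i)$.

**Step 1: splines.** For $a,b\in\mathbb Z^k$, choose integers $N_a\ge1$ and rationals $c_{a,b}$ with $|c_{a,b}-H(b/N_a)|\le N_a^{-2}$. Let
$$H_1(w)=\sum_a\varphi(w-a)\sum_b\varphi(N_aw-b)\,c_{a,b}.$$
Let $M_a$ bound the second derivatives of $H$ on the cube of radius $4$ about $a$. The inner sum would reproduce an affine function from its exact values. Comparing $H$ with its first-order Taylor polynomial therefore shows that the inner sum is within $O((1+M_a)/N_a)$ of $H$, in $C^1$, on the support of $\varphi(\cdot-a)$.

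Thus $a\mapsto N_a$ and $(a,b)\mapsto c_{a,b}$ can be chosen in $\mathcal K$ so that $H_1-H$ is smaller in $C^1$ than any prescribed $1/B_0(w)$, with $B_0\in\mathcal K$.

**Step 2: a finite formula.** A *circuit* is a finite formula built from variables, rational constants, $+$, $\times$ and three kinds of gates:

- generable functions;
- the truncated cube $u\mapsto u_+^3$;
- the staircase $R(v)=r\bigl(v,(-C(v))_+^3\bigr)$.

The staircase is defined everywhere, because $1+C+(-C)_+^3\ge1/2$. By (2), $R(v)$ is the integer nearest to $v$ whenever $C(v)\ge0$.

Fix an integer $L>4$ such that $C(v)\ge1/2$ for $|v|\le2/L$. Put $v_j=(u-j)/L$ and $n_j=j+LR(v_j)$. For any function $A$,
$$\sum_{n\in\mathbb Z}\varphi(u-n)A(n)=\sum_{j=0}^{L-1}\vartheta(6C(v_j))\,\varphi(u-n_j)\,A(n_j). \tag{3}$$
To check this, consider the residue class of $j$ modulo $L$. It contains at most one $n$ with $|u-n|<2$. If it contains one, then $C(v_j)\ge1/2$ and $n_j=n$. If it contains none, then either $C(v_j)\le0$, or $n_j$ belongs to the class and $\varphi(u-n_j)=0$.

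Replace $N_a$ and $c_{a,b}$ by their tables and apply (3) to each of the $2k$ summation indices. This expresses $H_1$ as a circuit.

**Step 3: analytic gates.** Lemma 8 needs the arguments of gates to vanish at the origin. Let
$$m_1=\vartheta(16\|w\|^2-1),\qquad m_2=\vartheta(4\|w\|^2-1).$$
In the circuit for $H_1$, multiply every argument of every gate by $m_1$, and multiply the output by $m_2$. Since $m_1=1$ wherever $m_2\ne0$, the new circuit computes $m_2H_1$. Since $m_2=1$ outside the unit ball, $m_2H=H$. So, for a suitable $B_0$, the function $m_2H_1$ is within $1/(2B(w))$ of $H$ in the sense of the statement.

Now put
$$p(u,s)=\Bigl(\frac{u+\sqrt{u^2+s^2}}2\Bigr)^3 .$$
This function is homogeneous of degree $3$ and smooth away from the origin, so it is $C^2$ on $\mathbb R^2$. Also $p(u,s)\ge p(u,0)=u_+^3$. For $s\in[0,1]$, deform the circuit as follows:

- inside $m_1$ and $m_2$, replace $u_+^3$ by $p(u,s\|w\|^2)$;
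- replace every other truncated cube $u_+^3$ by $p(u,s)$;
- replace $R(v)$ by $r\bigl(v,p(-C(v),sS(v))\bigr)$, whose denominator is still at least $1/2$.

The result is a $C^2$ function $\Phi(w,s)$ with $\Phi(w,0)=m_2H_1$. By the chain rule, its derivatives of order at most $2$ are $\mathcal K$-bounded in $w$, uniformly in $s$.

Let $s(w)\in(0,1]$ be generable, with $1/s$ being $\mathcal K$-bounded. We claim that $h(w)=\Phi(w,s(w))$ is generable. Every radicand introduced above is at least a positive constant times $s^2$. Inside $m_1$ and $m_2$, the arguments $u$ are negative integers at the origin. The square roots are therefore rational there, and the deformed $m_1$ vanishes at the origin. Hence all other gate arguments vanish at the origin, and the remaining square roots take the values $s(0)$ or $1$ there. The claim follows from Lemma 8, by induction along the circuit.

For some $B_1\in\mathcal K$ independent of the function $s$, the $C^1$ distance between $h$ and $m_2H_1$ at $w$ is at most
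$$B_1(w)\bigl(s(w)+\|\nabla s(w)\|\bigr).$$

**Step 4: the choice of $s$.** Let $B_2\in\mathcal K$ be a nondecreasing majorant of $2BB_1$. Let $g$ be a table of $n\mapsto B_2(|n|+2)-B_2(2)$, and put
$$W(w)=B_2(2)+\int_0^{\|w\|^2}\bigl(1+g'(v)^2\bigr)\,dv .$$
Since $1+g'^2\ge|g'|$, we have $W(w)\ge B_2(\lfloor\|w\|^2\rfloor+2)\ge B_2(w)$.

Take a $\mathcal K$-bounded system $Y$ containing $W$, and let $N=1+\|Y\|^2\ge W$. The polynomial equations of $Y$ give $\|\nabla N\|\le cN^D$ for some constant $c$ and integer $D\ge1$. For a small rational $\varepsilon>0$, the function $s=\varepsilon N^{-D-1}$ therefore satisfies
$$s+\|\nabla s\|\le1/N\le1/B_2(w).$$
It is generable, and $1/s$ is $\mathcal K$-bounded. ∎

## 6 From elementary tables to computable tables

To pass beyond $\mathcal E$, we invert a function that increases by one each time a batch of computations finishes.

**Proposition 13.** *Every $f:\mathbb Z^k\to\mathbb Q$ in $\mathcal K$ has a $\mathcal K$-table. Hence Proposition 12 holds for every $\mathcal K$.*

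*Proof.* By Proposition 11 we may assume that $f$ is integer-valued. Take a machine for $f$ with running time $T\in\mathcal K$, and put
$$n_j=2+j+\sum_{\|x\|_\infty\le j}T(x)\qquad(j\ge1).$$
This sequence is strictly increasing and belongs to $\mathcal K$. Its range has an elementary indicator function: to test $n$, run the machine for at most $n$ steps on each input with $\|x\|_\infty\le n$. Hence
$$H(u)=\sum_{j\ge1}\bigl(8\varphi(8(u-n_j))+8\varphi(8(u+n_j))\bigr)$$
is $\mathcal E$-effective. It consists of bumps of mass $1$ and radius $1/4$, and it vanishes on $[-1,1]$.

Let $\varepsilon(u)=1/(50(1+u^2))$. Proposition 12 for $\mathcal E$ gives a generable $h$ with $|h-H|\le\varepsilon$. Put $V(u)=\int_0^u(h+2\varepsilon)$. Then
$$V'\ge\varepsilon,\qquad\Bigl|V(u)-\int_0^uH\Bigr|\le\frac{3\pi}{100}<\frac1{10}.$$
So $V$ is an increasing bijection of $\mathbb R$, its inverse is $\mathcal K$-bounded, and
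$$\bigl|V^{-1}(j-\tfrac12)-n_j\bigr|<\tfrac14\qquad(j\ge1).$$

By Lemma 8(6), $V^{-1}$ is $\mathcal K$-generable. Compose it with a table of the function equal to $|j|-\frac12$ for $j\ne0$ and to $0$ for $j=0$. Lemma 10 then gives a table of $j\mapsto n_{|j|}$, where $n_0=0$.

Let $U(x,n)$ be the output of the machine if it halts on $x$ within $n$ steps, and $0$ otherwise. This function is elementary, and $f(x)=U(x,n_{1+\|x\|_\infty})$. Proposition 11 finishes the proof. ∎

## 7 From injections to time-one maps

This section proves the existence part of Theorem 7. Let $f\in\mathcal K$ be injective. We work with points $z=(a,b)\in\mathbb R^d\times\mathbb R$, and apply $S$ to vectors coordinatewise. Since $S'(0)=1$, we can fix a rational $\delta\in(0,1/4]$ such that $|S'(u)-1|\le1/4$ for $|u|\le\delta$.

**The reference paths.** Fix an elementary bijection $\iota:\mathbb Z^d\to\{1,2,\dots\}$ with elementary inverse. The path for the input $x$ makes three moves:
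$$(x,0)\to(x,\iota(x))\to(f(x),\iota(x))\to(f(x),0).$$
We parametrize it by $\rho\in[0,2]$. Choose closed intervals $I_1<I_2<I_3$ inside $(1,3/2)$. Choose $C^2$ piecewise polynomial functions, with rational coefficients and breakpoints, as follows:

- $\sigma_j$ takes values in $[0,1]$, and equals $0$ to the left of $I_j$ and $1$ to its right;
- $\chi_j$ equals $1$ on $I_j$, and the supports of the $\chi_j$ are disjoint closed subintervals of $(1,3/2)$;
- $\mu$ is nondecreasing on $[0,\infty)$, with $\mu(0)=1$ and $\mu(v)=v$ for $v\ge2$.

With $\Lambda=\iota(x)+1\ge2$, put
$$\gamma_x(\rho)=\bigl(x+\sigma_2(\rho)(f(x)-x),\ b_x(\rho)\bigr),\qquad b_x(\rho)=\sigma_1(\rho)\iota(x)+\frac{\Lambda}{\mu(\Lambda\sigma_3(\rho))}-\Lambda .$$
Then $0\le b_x\le\iota(x)$, and $\gamma_x(\rho)$ is a lattice point whenever $\rho\notin I_1\cup I_2\cup I_3$.

The third move has this particular form because the range of $f$ may be undecidable. Once $\Lambda\sigma_3\ge2$, the register follows the curve $1/\sigma_3-1$, whatever $x$ is. So the path can be located without an unbounded search for a preimage.

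**One smooth equation for all paths.** Let $\psi(u)=\vartheta(6u+\frac92)-\vartheta(6u-\frac32)$. This function is nonnegative, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $[-\frac34,\frac34]$. Its integer translates sum to $1$. Extend any function $A$ on a lattice by
$$\widehat A(v)=\sum_nA(n)\prod_i\psi(v_i-n_i).$$

Define $D(\iota(x))=f(x)-x$, and $D(n)=0$ for $n\le0$. Define also
$$L(y,n)=\min\bigl(\{2|n|+4\}\cup\{\iota(x)+1:f(x)=y\}\bigr).$$
Both functions are in $\mathcal K$, the second by bounded search. Put
$$\Gamma_1=\bigl(0,\ \sigma_1\widehat\iota(a)\bigr),\qquad
\Gamma_2=\bigl(\sigma_2\widehat D(b),\ 0\bigr),\qquad
\Gamma_3=\Bigl(0,\ \frac{\widehat L(a,b)}{\mu(\sigma_3\widehat L(a,b))}-1\Bigr),$$
and
$$\Delta(\rho,z)=\sum_{j=1}^3\chi_j(\rho)\bigl[S(z-\Gamma_j(\rho,z))-S(z)\bigr].$$
These functions do not depend on $x$. We claim that, for every $x$,
$$S(z)+\Delta(\rho,z)=S(z-\gamma_x(\rho))\qquad\text{whenever }\|z-\gamma_x(\rho)\|_\infty\le\delta. \tag{4}$$

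If $\rho$ lies in none of the supports, then $\gamma_x(\rho)$ is a lattice point, and (4) follows from the periodicity of $S$.

Suppose that $\rho\in\operatorname{supp}\chi_j$. It suffices to show that $\Gamma_j-\gamma_x$ is an integer vector. Indeed, (4) then follows at once if $\rho\in I_j$, where $\chi_j=1$. If $\rho\notin I_j$, then $\gamma_x$ is a lattice point and the bracket in $\Delta$ vanishes.

For $j=1$ we have $\widehat\iota(a)=\iota(x)$. For $j=2$ we have $\widehat D(b)=f(x)-x$. This settles these two cases.

For $j=3$, the point $a$ is within $1/4$ of $f(x)$, and $b_x+1=\Lambda/\mu(\Lambda\sigma_3)$. By injectivity, $\widehat L(a,b)$ is a convex combination of numbers $\min(\Lambda,2|n|+4)$ with $|n-b_x|\le1$. Each such $n$ satisfies $2|n|+4\ge2(b_x+1)$. There are two cases.

- If $\Lambda\sigma_3<2$, then $\mu(\Lambda\sigma_3)\le2$, so $\Lambda\le2(b_x+1)$. Hence $\widehat L=\Lambda$.
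- If $\Lambda\sigma_3\ge2$, then $b_x+1=1/\sigma_3$, so $\widehat L\ge2/\sigma_3$. Hence $\widehat L/\mu(\sigma_3\widehat L)=1/\sigma_3$.

In both cases $\Gamma_3=(0,b_x)$, which proves (4).

**A generable equation.** Put $\rho(t)=1-C(t)$. On $[0,\frac12]$ this function increases from $0$ to $2$. Define the continuous path
$$z^*(t)=\gamma_x(\rho(t))\quad(0\le t\le\tfrac12),\qquad z^*(t)=(f(x),0)\quad(\tfrac12\le t\le1).$$
On $\mathbb R\times\mathbb R\times\mathbb R^{d+1}$, define
$$H(w_1,w_2,w')=\frac{\vartheta(6w_2)}{w_1}\,\Delta\Bigl(w_1,\frac{w'}{w_1}\Bigr)\quad\text{if }1<w_1<\tfrac32,$$
and $H=0$ otherwise.

The components of $H$ vanish on the unit ball. They are $\mathcal K$-effective: they are built from $S$, piecewise polynomials and lattice functions in $\mathcal K$, with denominators at least $1$. (Euler's method computes $S$ elementarily.)

For $t\le\frac12$ and $1<\rho(t)<\frac32$, we have $S(t)>\frac12$. For $\frac12\le t\le1$, we have $S(t)\le0$. So (4) gives, for all $t\in[0,1]$,
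$$S(z)+\rho(t)H\bigl(\rho(t),S(t),\rho(t)z\bigr)=S(z-z^*(t))\qquad\text{on the cube }\|z-z^*(t)\|_\infty\le\delta. \tag{5}$$

By Propositions 12 and 13, each component of $H$ is within $\delta/(16(d+1))$, in $C^1$, of a generable function. Let $h$ be the vector of these functions, and define
$$E(t,z)=S(z)+\rho(t)\,h\bigl(\rho(t),S(t),\rho(t)z\bigr).$$
At $t=0$ and $t=1$, the correction term and all the arguments of $h$ vanish. The first fact will make the output exact, and the second will reset the auxiliary coordinates.

Since $0\le\rho\le2$, equation (5) and the choice of $\delta$ give
$$\|E(t,z^*(t))\|_\infty\le\delta/4,\qquad\|I-\partial_zE(t,z)\|_\infty\le1/2\quad\text{on the cube},$$
where the second norm is the operator norm. Thus $z\mapsto z-E(t,z)$ is a contraction of the cube into itself. It follows that $E(t,\cdot)$ has exactly one zero $z(t)$ in the cube, and
$$\|z(t)-z^*(t)\|_\infty\le\delta/2\le1/8. \tag{6}$$
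By the implicit function theorem and uniqueness, $z(t)$ is analytic on $[0,1]$.

At $t=0$ and $t=1$ we have $E(t,z)=S(z)$, and $z^*(t)$ is a lattice point. Therefore
$$z(0)=(x,0),\qquad z(1)=(f(x),0).$$

**The polynomial field.** Let $Y$ be a $\mathcal K$-bounded system containing all components of $h$, and let $Z$ be the clock of Proposition 4. Form the tuple
$$U(t,z)=\Bigl(z,\ Z(t),\ Z(z_1),\dots,Z(z_{d+1}),\ Y\bigl(\rho(t),S(t),\rho(t)z\bigr)\Bigr).$$
The map $E$ and all partial derivatives of $U$ are rational polynomials in $U$. Hence so are $\partial_tE$, $\partial_zE$ and $\det\partial_zE$.

Along $z(t)$, let $J=1/\det\partial_zE$. Differentiating $E(t,z(t))=0$ gives
$$z'=-J\operatorname{adj}(\partial_zE)\,\partial_tE,\qquad U'=\partial_tU+(\partial_zU)z',\qquad J'=-J^2(\det\partial_zE)'.$$
This is an autonomous polynomial ODE for $(U,J)$. Its coefficients are rational and do not depend on $x$.

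At $t=0$ and $t=1$, we have $b=0$, every copy of $Z$ equals $Z(0)$, and the last block of $U$ equals $Y(0)$. Also $\partial_zE=I$, so $J=1$. Translate these coordinates by their rational values. The resulting field carries $(x,0,\dots,0)$ to $(f(x),0,\dots,0)$ in time $1$.

The representation is $\mathcal K$-safe. Indeed, $z(t)$ is $\mathcal K$-bounded in $x$ by (6), the clock is bounded, $Y$ is $\mathcal K$-bounded, and $|J|\le2^{d+1}$. Property (a) follows from (6). Property (b) holds because $C(t)-1$ is one of the coordinates. ∎

## 8 Converse implication and consequences

### 8.1 Completion of the proof of Theorem 7

Let $F$ represent $f$ exactly. Two solutions that meet at time $1$ coincide, so $f$ is injective.

The standard Grönwall estimate for Euler's method gives an elementary function $N(B)$ with the following property. If either the solution or its Euler polygon with $N(B)$ steps stays in the ball of radius $B$ on $[0,1]$, then both exist on $[0,1]$ and differ by at most $1/4$.

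For integer initial data $(x,0,\dots,0)$, the polygon is an elementary function of $(x,B)$. If a safety bound in $\mathcal K$ is given, rounding the endpoint shows that $f\in\mathcal K$. Without a given bound, try $B=1,2,\dots$ until the polygon stays in the ball of radius $B$. This search ends because the solution is bounded on $[0,1]$. So $f$ is computable. ∎

### 8.2 Arbitrary functions, phase selection and reachability

**Corollary 14.** *Let $g:\mathbb Z^d\times\mathbb N\to\mathbb Z^e$ be in $\mathcal K$, with $g(x,0)=0$. There is a rational polynomial vector field whose solution from $(x,0,\dots,0)$ exists for all $t\ge0$ and satisfies*
$$X_x(n)=(x,\ g(x,n),\ n,\ 0,\dots,0)\qquad(x\in\mathbb Z^d,\ n\in\mathbb N).$$
*The solution is $\mathcal K$-bounded in $(x,t)$. If $g(x,n)=g(x,n+1)$, the output stays within $1/8$ of this value on $[n,n+1]$.*

*Proof.* Put $g(x,c)=0$ for $c<0$. Apply Theorem 7, with property (a), to the permutation
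$$(x,y,c)\mapsto\bigl(x,\ y+g(x,c+1)-g(x,c),\ c+1\bigr).\qquad∎$$

Three choices of $g$ are worth recording.

- Take $g(x,n)=f(x)$ for $n\ge1$, with $f$ primitive recursive. This gives a robust ODE representation in the sense of [2], with observation time $1$. It has zero error at every positive integer time.
- Take $g(c,n)=1$ for $1\le n<c$, and $g(c,n)=0$ otherwise. This gives an exact phase selector at all integer times $n\ge1$. The argument in [2, Section 2] excludes such a selector for polynomial maps.
- Take $g$ independent of $x$. Every computable integer sequence starting with $0$ is then interpolated exactly by a polynomial initial value problem with rational data, with the whole state integral at integer times.

**Corollary 15.** *There is one rational polynomial vector field for which both of the following questions about $x\in\mathbb N$ are undecidable:*

1. *Does the forward trajectory from $(x,0,\dots,0)$ pass through $(x,-1,0,\dots,0)$?*
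2. *Is that trajectory periodic?*

*Proof.* Let $T(x)\in\{1,2,\dots,\infty\}$ be the running time of a universal machine on $|x|$. Put
$$f(x,c)=\begin{cases}(x,-c-1)&\text{if }|c+1|=T(x),\\(x,c+1)&\text{otherwise.}\end{cases}$$
This is an elementary permutation. If $T=T(x)$ is finite, the second coordinate runs through the cycle $0,1,\dots,T-1,-T,\dots,-1,0$. Otherwise it increases forever. Apply Theorem 7. By property (b), either event can occur only at an integer time, so each is equivalent to halting. ∎

Undecidable periodicity was known for smooth flows [8, 12]. For polynomial maps, undecidability was recently proved for reachability of a half-space [13].

### 8.3 What cannot be improved

Exactness at isolated times cannot be extended to a time window. By analyticity, a coordinate that is constant on an interval is constant along the whole trajectory.

The field also cannot always be complete.

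**Proposition 16.** *If $F$ represents exactly an injection with undecidable range, then for some $y\in\mathbb Z^d$ the solution from $(y,0,\dots,0)$ does not extend backwards to time $-1$.*

*Proof.* Suppose that all these solutions extend. Given $y$, compute the solution at time $-1$ to within $1/4$, as in Section 8.1. Round its first $d$ coordinates to a point $x\in\mathbb Z^d$. Then $y$ is in the range of $f$ if and only if $f(x)=y$. So the range is decidable, a contradiction. ∎

Finally, the solutions cannot in general be meromorphic functions of finite order. By the Schneider–Lang theorem [10], such a solution of a rational polynomial ODE has a rational state at only finitely many rational times, unless all its coordinates are algebraic functions of $t$. The clock of Proposition 4 already lies outside that class.

## 9 Conclusion

The lattice maps realized by time-one maps of rational polynomial vector fields, with raw initial and final states, are exactly the computable injections. The safety bound selects the primitive recursive injections, and those of each Grzegorczyk class from level $3$ upwards. Rational polynomial maps have no comparable exact theory, even with a step size and a free observation time.

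Our exactness statements concern the unperturbed flow from lattice points. The construction gives no polynomial safety bounds, and we have not tried to reduce its degree or dimension. It remains open which injections have exact representations with a polynomial safety bound.
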